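# Chunk Growing under Ambiguity: A Tight Factor of Three for Regress-and-Sort Growers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider growing candidate object regions when the image features leave the true labeling uncertain. The grower of Rhinehart, Zhou, Hebert and Bagnell regresses the fraction of each superpixel covered by the object, sorts the superpixels, and returns all prefixes. We show that, even with perfect regression, its best prefix can have expected intersection over union (IoU) near 0 while another ordering achieves nearly 1. Dividing the regression target by the object's area repairs this. For a single object with any distribution, the best prefix then has expected IoU loss at most 3 times that of the Bayes-optimal ordering. We characterize the targets that achieve any finite factor on one-pixel superpixels, and prove that no choice of targets achieves a factor below 3 at all image sizes. For multiple objects, a seeded version grows a pool containing, for every budget, a list whose loss is within a factor of 4 of every list of pairwise disjoint or nested regions. Regression error enters both bounds additively, with no explicit dependence on the number of superpixels.

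## I. Introduction

We consider the first stage of *visual chunking* [1], which proposes candidate objects in the form of unions of superpixels, or chunks. Its basic grower has two steps:

1. predict, for each superpixel $s$, the fraction $\alpha_g(s)=|s\cap g|/|s|$ covered by the object $g$;
2. sort the superpixels by this prediction and output every prefix.

Rhinehart et al. prove that the resulting chain contains the best chunk when the predictions equal $\alpha_g$. They also bound the loss when the predictions are close to $\alpha_g$.

Often no predictor can be close. A patch may be a small car or part of a large one, and the features may not say which. Ideal least-squares regression then returns an average over the possible labelings. Two targets that give the same order for every fixed labeling can give very different orders after averaging. We therefore ask: *what should a grower be trained to predict, and how close can one regression and one sort come to the best chain?*

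We show that the right target is $\alpha_g/|g|$ and that the best factor is 3. For a known object, dividing by $|g|$ leaves the order unchanged, so the exact guarantee of [1] is retained. For an uncertain object, it turns an unbounded approximation ratio into 3. The matching lower bound is asymptotic in the image size. It covers every target, including those that depend arbitrarily on the object's shape and position.

For multiple objects we grow one chain from each seed and use the matching objective of [1]. The resulting pool is within a factor of 4 in loss of every segmentation hierarchy, even one designed with full knowledge of the label distribution.

Like the growing guarantees in [1], ours describe what the pool contains. Selecting from the pool remains the job of the second stage.

## II. Related Work

Most theory for overlap scores under uncertainty concerns a single predicted mask. Waegeman et al. [2] show that thresholding marginal probabilities can be far from optimal for the F-measure, and that quadratically many statistics suffice to optimize it. RankSEG [3] obtains optimal masks by ranking marginals under conditional independence, and Wang and Dai [4] treat a model of local dependence. For IoU, Zhang [5] shows that exactly calibrated convex surrogates need exponential dimension, and gives additive guarantees in polynomial dimension. When the distribution is given explicitly, the best single mask is a Jaccard median, which has an approximation scheme [6]. In contrast, we use one number per superpixel, allow arbitrary dependence, and compete with nested lists of all lengths at once.

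Normalizing labels is an established idea in ranking. Ravikumar et al. [7] show its role in consistency for NDCG. Closest to our work, Menon et al. [8] show that marginals normalized by the number of relevant labels give the optimal ranking for recall at $k$, and they study the corresponding softmax loss. On pixels, our single-object target and training loss are theirs. Recall is linear in the predicted set, whereas the best IoU in a chain is a maximum of ratios. Our contribution is the approximation guarantee for this objective and the proof that it cannot be improved. Calauzènes et al. [9] rule out exact calibration of convex scoring losses for other nonlinear ranking measures.

Our upper bound resembles the analysis of ranking a tournament by wins [10], which also compares score vectors in $\ell_1$. Splitting an $\ell_1$ error over level sets is standard, for example in ultrametric fitting [11]. Fitting nested sets in Hamming distance is known as chain editing [12].

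Finally, returning several masks and scoring the best one is common practice [13], [14], [15]. Lu et al. [16] give such sets conformal coverage guarantees. We instead compare their expected overlap with that of the best nested or hierarchical list.

## III. Approach

We first define the objective. We then analyze a single chain, show that no target has a better constant, and extend the analysis to seeds and to learned scores.

### A. Objective function under ambiguity

The image is a finite set $\Omega$ of pixels, partitioned into a set $S$ of $n$ superpixels of arbitrary areas. A chunk is a union of superpixels. The ground truth $G$ is a random collection of disjoint nonempty subsets of $\Omega$, called instances, which need not be chunks. The law of $G$ is arbitrary and represents the posterior given the features.

Let $R(c,g)=|c\cap g|/|c\cup g|$. As in [1], $f(L;G)$ is the largest total IoU of a matching between the positions of a list $L$ and the instances in $G$. Lists may repeat a chunk. The *loss* of $L$ is

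$$D(L)=\mathbb E\big[\,|G|-f(L;G)\,\big].$$

With a single instance $g$, this is $\mathbb E[1-\max_{c\in L}R(c,g)]$.

A list is *nested* if its entries are totally ordered by inclusion. It is *laminar* if any two entries are disjoint or nested. Lists may depend on the law of $G$, but not on its realization.

We regard a function on superpixels as a function on pixels. The norm $\|\cdot\|$ is the $\ell_1$ norm over pixels, or over ordered pairs of pixels for functions of two arguments.

### B. Growing a single chain

For scores $\hat p:S\to\mathbb R$, let $C(\hat p)$ be the chain of the $n$ nonempty prefixes of $S$ in decreasing order of $\hat p$. Our upper bounds hold however ties are broken. Define the *area-normalized target* and its mean by

$$u_g(s)=\frac{|s\cap g|}{|s|\,|g|},\qquad p=\mathbb E\,u_g .$$

**Theorem 1.** *Suppose there is a single instance. For any scores $\hat p$ and any nested list $L$, there is a list $\hat L$ of the same length, drawn from $C(\hat p)$, with*

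$$D(\hat L)\le 3D(L)+\|\hat p-p\|.$$

*In particular, $D(C(p))\le 3D^*$, where $D^*$ is the least loss of any chain.*

The proofs for this section are in the appendix. The idea here is to turn $L$ into a score function whose level sets are the entries of $L$. We give each level a thickness that bounds the cost of one wrong pixel in that entry. This function turns out to lie within $2D(L)$ of $p$.

Theorem 1 is informative when $D(L)<1/3$. The same chain also has a guarantee when the ambiguity is more severe.

**Theorem 2.** *Suppose there is a single instance and a nested list has expected score $F>0$. Then $C(p)$ contains a list of the same length with expected score at least $F^2/8$. The exponent 2 cannot be lowered.*

### C. Limits of all regression targets

A *target* is any map $\tau$ assigning a vector $\tau_g\in\mathbb R^S$ to each possible instance. With perfect regression, its grower returns $C(\mathbb E\tau_g)$.

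In this subsection, each of the $n\ge2$ superpixels is one pixel, and ties are broken by a fixed order. Let $\rho(\tau)\in[1,\infty]$ be the least factor such that

$$D\big(C(\mathbb E\tau_g)\big)\le\rho(\tau)\,D^*$$

for every law of a single instance. Theorem 1 gives $\rho(u)\le3$.

**Theorem 3.** *In this setting:*

*(a) $\rho(\tau)$ is finite if and only if $\tau_g=v(g)\,u_g+b(g)\mathbf 1$ for some scalars $v(g)>0$ and $b(g)$.*

*(b) In that case, let $\kappa$ be the ratio of the largest to the smallest value of $v(g)$ over $g\ne\Omega$. Then $\kappa^{1/3}\le\rho(\tau)\le3\kappa$. Moreover, $\rho(\tau)\ge v(g)/v(h)$ for all disjoint $g,h$.*

*(c) Every target has $\rho(\tau)\ge3-O(1/\log n)$, with an absolute implied constant.*

Thus a factor independent of $n$ forces area normalization, up to bounded reweighting and irrelevant shifts. The original target $\alpha$ has $v(g)=|g|$, so $\rho(\alpha)\ge n-1$.

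### D. Growing from seeds for multiple instances

To cover several objects, [1] starts the grower from many seeds. We analyze the version in which the predictor sees the seed, but not the rest of the current chunk. The score to be learned is

$$A(s',s)=\mathbb E\sum_{g\in G}u_g(s')\,u_g(s).$$

> **Algorithm 1: Area-normalized seeded growing**
>
> **Input:** superpixels $S$ and an estimate $\hat A$ of $A$.
>
> For each seed $s'\in S$:
> 1. Place $s'$ first, followed by the other superpixels in decreasing order of $\hat A(s',\cdot)$.
> 2. Add every nonempty prefix to the pool.
>
> **Output:** the pool $C(\hat A)$.

The pool has at most $n^2$ chunks. Given the scores, its orderings take $O(n^2\log n)$ time to compute.

**Theorem 4.** *For any law of $G$, any scores $\hat A$ and any laminar list $L$, there is a list $\hat L$ of the same length, drawn from $C(\hat A)$, with*

$$D(\hat L)\le4D(L)+\|\hat A-A\|.$$

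One pool therefore serves all budgets. The comparison includes the Bayes-optimal list of $k$ non-overlapping chunks, for every $k$.

It also includes every segmentation hierarchy $H$ over $S$, such as the output of one hierarchical grouping in Selective Search [13]. Taking $L$ to consist of $|\Omega|$ copies of each node of $H$ gives

$$\mathbb E\sum_{g\in G}\Big(1-\max_{c\in C(A)}R(c,g)\Big)\le4\,\mathbb E\sum_{g\in G}\Big(1-\max_{c\in H}R(c,g)\Big).$$

Some restriction on $L$ is necessary. If $g$ is uniform over more than $n^2$ chunks, the list of all of them has zero loss, and no pool of size $n^2$ does.

### E. Learning the scores

The numbers $y_g(s)=|s\cap g|/|g|$ sum to one. For a single instance, we can therefore train a softmax $\hat\pi$ over superpixels with cross-entropy

$$-\sum_s y_g(s)\ln\hat\pi(s),$$

and sort by $\hat\pi(s)/|s|$. For seeded growing, we use

$$-\sum_{g\in G}\sum_{s',s}y_g(s')\,y_g(s)\ln\hat\pi(s\mid s'),$$

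and sort by $\hat\pi(s\mid s')/|s|$.

**Corollary 1.** *Suppose the expected cross-entropy exceeds its minimum over all predictions by $\delta$. Then Theorem 1 holds with additive term $\sqrt{2\delta}$, and Theorem 4 holds with additive term $\sqrt{2\delta\,\mathbb E|G|}$.*

The bounds in [1] use the error against the realized labeling, which cannot vanish on an ambiguous image. The excess risk $\delta$ can.

## IV. Examples

We give two constructions in which the unnormalized target loses almost all of the attainable score, despite perfect regression. Both use objects at widely separated scales.

### A. A single chain

Let $|s_j|=n^j$ for $j=1,\dots,n$, and let $g=s_j$ with probability $2j/(n(n+1))$.

Sorting by $\mathbb E\alpha_g$ puts $s_n$ first. Every prefix then has IoU at most $1/n$ with $s_j$ for each $j<n$. The expected best IoU is at most

$$\frac1n+\frac2{n+1}\le\frac3n.$$

In the order $s_1,\dots,s_n$, the $j$-th prefix has IoU $n^j/\sum_{i\le j}n^i\ge1-1/n$ with $s_j$. That chain has expected best IoU at least $1-1/n$.

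### B. Chains from every seed

Seeding does not remove the problem. Fix $K\ge2$ and put $M=K^2$. For each $i\in\{1,\dots,K\}$ and $y\in\{1,\dots,M\}^K$, create a superpixel $s_{i,y}$ of area $K^i$. With probability $\pi_j=2j/(K(K+1))$, the ground truth consists of the $M$ disjoint instances

$$g_{j,r}=\bigcup\{s_{i,y}: i\le j,\ y_j=r\},\qquad r=1,\dots,M.$$

The $KM$ chunks $c_{j,r}=\bigcup\{s_{j,y}:y_j=r\}$ are pairwise disjoint and satisfy $R(c_{j,r},g_{j,r})\ge1-1/K$. Their list scores at least $1-1/K$ per instance.

Now run Algorithm 1 with the unnormalized scores $\mathbb E\sum_g\alpha_g(s')\alpha_g(s)$. The seed $s_{i',y'}$ gives $s_{i,y}$ the score

$$\sum_{l\ge\max(i,i')}\pi_l\,\mathbf 1[y_l=y'_l].$$

Fix $g=g_{j,r}$ with $j<K$. Call a superpixel $s_{i,y}\subseteq g$ *ordinary* if $y_l\ne y'_l$ for all $l\ne j$. The remaining superpixels of $g$ make up at most a fraction $(K-1)/M\le1/K$ of its area.

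An ordinary superpixel is not the seed and has score at most $\pi_j<\pi_K$. It therefore comes after all of $g_{K,y'_K}$, whose area is at least $K|g|$. So every prefix has IoU at most $1/K$ with $g$, whether or not it contains an ordinary superpixel.

This holds for every seed. Hence every list from this pool has expected score at most $1/K+\pi_K\le3/K$ per instance. By Theorem 4, the normalized pool contains a list scoring at least $1-4/K$ per instance.

## V. Conclusion

Under ambiguity, the scale of the regression target determines whether a chunk grower has a constant-factor guarantee. Area normalization achieves a factor of 3 for a single chain, and no target has a smaller constant at all image sizes. Seeded growing achieves a factor of 4 against laminar lists of every length.

We do not know whether 4 is tight. Our lower bound also does not cover growers that recompute their scores after each addition, as the multiple-instance grower of [1] does.

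## Appendix

### A. Two lemmas

Fix a list $L$. For each realization of $G$, fix an optimal matching and discard its pairs of zero overlap. For a matched instance $g$, let $c_g$ be its chunk and put

$$x_g=|c_g\cap g|,\qquad U_g=|c_g\cup g|,\qquad d_g=1-x_g/U_g.$$

These quantities may depend on all of $G$. Put $d_g=1$ for unmatched instances, so that $D(L)=\mathbb E\sum_g d_g$. For each distinct entry $c$ of $L$, define

$$W_c=\mathbb E\sum_{g:\,c_g=c}\frac1{U_g}.$$

**Lemma 1.** *Let $C$ be a nonempty pool, and let $e_c=\min_{c'\in C\cup\{\emptyset\}}|c\,\triangle\,c'|$. Some list $\hat L$ from $C$, of the same length as $L$, satisfies*

$$D(\hat L)\le D(L)+\sum_cW_ce_c.$$

*Proof.* Let $x=|c\cap g|$ and $U=|c\cup g|$. If $c'$ is obtained from $c$ by deleting $i$ pixels and adding $j$, then

$$R(c',g)\ge\frac{x-i}{U+j}\ge\frac xU-\frac{xj}{U(U+j)}-\frac iU\ge R(c,g)-\frac{i+j}U.$$

Replace each entry $c$ by a set attaining $e_c$, and keep the matchings. Summing the inequality over matched instances and taking expectations gives the bound. Finally, replace any empty entry by a member of $C$, which cannot lower the score. ∎

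**Lemma 2.** *For sets $c_1\subset\dots\subset c_k$, weights $w_j\ge0$ and any $\phi:\Omega\to\mathbb R$,*

$$\sum_jw_j\min_{\lambda\in\mathbb R}\big|\{\phi>\lambda\}\,\triangle\,c_j\big|\le\Big\|\phi-\sum_jw_j\mathbf 1_{c_j}\Big\|.$$

*Proof.* Put $q=\sum_jw_j\mathbf 1_{c_j}$. Integrating separately for each pixel gives

$$\|\phi-q\|=\int_{\mathbb R}\big|\{\phi>\lambda\}\,\triangle\,\{q>\lambda\}\big|\,d\lambda.$$

We have $\{q>\lambda\}=c_j$ whenever $\sum_{i>j}w_i\le\lambda<\sum_{i\ge j}w_i$. These intervals are disjoint and have lengths $w_j$. ∎

Below, $\Pi$ denotes averaging within superpixels. It does not increase $\|\cdot\|$, it fixes indicators of chunks, and $u_g=\Pi\mathbf 1_g/|g|$. We also use the identity

$$\|\phi-\psi\|=\|\phi\|+\|\psi\|-2\|\min(\phi,\psi)\|\qquad(\phi,\psi\ge0).\tag{1}$$

### B. Proof of Theorem 1

Let $q=\sum_cW_c\mathbf 1_c$. Every set $\{\hat p>\lambda\}$ is empty or belongs to $C(\hat p)$. Since $L$ is nested, Lemmas 1 and 2 give a list with

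$$D(\hat L)\le D(L)+\|\hat p-q\|\le D(L)+\|\hat p-p\|+\|p-q\|.$$

Now

$$p-q=\Pi\,\mathbb E\left[\frac{\mathbf 1_g}{|g|}-\frac{\mathbf 1_{c_g}}{U_g}\right],$$

where the second term is omitted if $g$ is unmatched. In that case the bracket has norm $1=d_g$. Otherwise, since $U_g\ge\max(|g|,|c_g|)$, identity (1) shows that its norm is

$$1+\frac{|c_g|}{U_g}-\frac{2x_g}{U_g}\le2d_g.$$

Hence $\|p-q\|\le2D(L)$. ∎

### C. Proof of Theorem 2

Let $L$ be the given list. Let $p^{\downarrow}(t)$ be the $t$-th largest pixel value of $p$, with $p^\downarrow(t)=0$ for $t>|\Omega|$. Put $K=\lceil2/F\rceil$ and replace each nonempty entry $c$ by

$$\hat c=\{p>p^\downarrow(K|c|)\}.$$

This set is a prefix or is empty, and $|\hat c|<K|c|$. Empty entries are handled as in Lemma 1. Let $B=\bigcup_c(c\setminus\hat c)$, which is a chunk.

Number the pixels so that every entry of $L$ is an initial segment. If pixel $i$ lies in $c\setminus\hat c$, then $i\le|c|$, so $p(i)\le p^\downarrow(K|c|)\le p^\downarrow(Ki)$. Since $\|p\|=1$,

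$$\mathbb E\frac{|g\cap B|}{|g|}=\sum_{i\in B}p(i)\le\sum_{i\ge1}p^\downarrow(Ki)\le\frac1K.$$

We also have $|\hat c\cap g|\ge|c\cap g|-|g\cap B|$ and $|\hat c\cup g|\le(K+1)|c\cup g|$. Therefore

$$R(\hat c,g)\ge\frac{R(c,g)-|g\cap B|/|g|}{K+1}.$$

Maximize over $c$ and take expectations. Since $K+1\le4/F$, the new score is at least

$$\frac{F-1/K}{K+1}\ge\frac{F^2}8.$$

To see that the exponent is tight, use one-pixel superpixels and fix $F\in(0,1)$. With probability $F$, the instance is a fixed set $g_0$ of $a$ pixels. Otherwise it is a uniform choice among $N=\lceil a(1-F)/F\rceil-1$ other single pixels. The list $(g_0)$ scores $F$.

Since $(1-F)/N>F/a$, the grower takes those $N$ pixels first. Its whole chain therefore scores at most

$$F\,\frac a{a+N}+\frac1N\sum_{i=1}^N\frac1i,$$

which tends to $F^2$ as $a\to\infty$. ∎

### D. Proof of Theorem 3

We describe laws by unnormalized weights, since normalization affects neither the order nor the ratio of losses. In Steps 1 and 2, assume that $\rho=\rho(\tau)$ is finite.

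**Step 1: the form of the target.** A law supported on nested sets has $D^*=0$. Every set in its support must therefore be a prefix of the grower's order.

For $i\in g$, give weight 1 to $g$ and weight $\eta>0$ to $\{i\}$. Pixel $i$ must come first. Letting $\eta\to0$ gives $\tau_g(i)\ge\tau_g(j)$ for all $j$.

For $i\notin g$, give weight 1 to $g$ and weight $\eta$ to $g\cup\{i\}$. Pixel $i$ must come first among the pixels outside $g$. Letting $\eta\to0$ gives $\tau_g(i)\ge\tau_g(j)$ for all $j\notin g$.

So $\tau_g$ is constant on $g$ and constant off $g$, and the first value is at least the second. Thus $\tau_g=v(g)u_g+b(g)\mathbf 1$ with $v(g)\ge0$. The shifts do not affect the order, so we drop them. Since $u_\Omega$ is constant, $v(\Omega)$ may be chosen freely.

**Step 2: comparing weights.** Let $g,h$ be disjoint. The values $v(g)$ and $v(h)$ cannot both vanish. If they did, the point masses at $g$ and at $h$ would give the same chain, which cannot contain both sets.

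Suppose $t>0$ and $t\,v(h)<v(g)$. Give weight $|g|$ to $g$ and weight $t|h|$ to $h$. The grower takes all of $g$ first, so its loss is at least

$$\frac{t\,|h|\,|g|}{|g|+|h|}.$$

A chain through $h$ and $h\cup g$ has loss at most $|g||h|/(|g|+|h|)$. Hence $t\le\rho$, and it follows that

$$v(g)\le\rho\,v(h)\qquad\text{for all disjoint }g,h.\tag{2}$$

Applying this to a set and its complement shows that $v$ is positive on all proper subsets.

For arbitrary proper subsets $g,h$, choose $i\notin g$ and $j\notin h$. Then (2) gives

$$v(g)\le\rho\,v(\{i\})\le\rho^2v(\{j\})\le\rho^3v(h),$$

where the middle step is trivial if $i=j$. So $\kappa\le\rho^3$.

**Step 3: the converse.** Suppose $\tau$ has the stated form, and choose $v(\Omega)$ within the range of the other values. Its grower is the area-normalized grower for the law reweighted by $v$.

Reweighting multiplies the loss of every chain by a number between $\min v$ and $\max v$. Applying Theorem 1 to the reweighted law gives $\rho(\tau)\le3\kappa$. This proves (a) and (b).

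**Step 4: a hard law.** For (c), we may assume $\rho\le3$, so that $\kappa\le27$, and $n\ge16$.

Take any set $g=\{a_1,\dots,a_m\}$ with $2m\le n$, and distinct pixels $b_1,\dots,b_m$ outside it. For $k=1,\dots,m$, let

$$P_k=\{a_1,b_1,\dots,a_{k-1},b_{k-1},b_k\},\qquad|P_k|=2k-1.$$

Fix $\theta\in(1/2,1)$. Give weight 1 to $g$, and give $P_k$ the weight

$$\mu_k=\theta\,\frac{2k-1}m\,\frac{v(g)}{v(P_k)}.$$

In units of $v(g)/m$, pixel $a_k$ has score $1+\theta(m-k)$ and pixel $b_k$ has score $\theta(m-k+1)$. All other pixels have score 0. The grower's order therefore begins

$$a_1,b_1,a_2,b_2,\dots,a_m,b_m.$$

No $P_k$ is a prefix of this order. Any set other than $P_k$ has IoU at most $1-1/(|P_k|+1)=1-1/(2k)$ with $P_k$. A prefix containing exactly $j\ge1$ pixels of $g$ has IoU at most $j/(m+j-1)\le m/(2m-1)$ with $g$. The grower's loss is thus at least

$$\frac{m-1}{2m-1}+\sum_{k=1}^m\frac{\mu_k}{2k}.$$

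The order $b_1,a_1,b_2,a_2,\dots$ has every $P_k$ as a prefix, and its prefix of length $2m$ has IoU $1/2$ with $g$. So $D^*\le1/2$. Letting $\theta\to1$ yields

$$\rho\ge1-\frac1m+\frac2m\sum_{k=1}^m\Big(1-\frac1{2k}\Big)\frac{v(g)}{v(P_k)}.\tag{3}$$

**Step 5: choosing $g$.** Put $m_0=\lfloor\sqrt n\rfloor$ and $\gamma=4\ln27/\ln n$. Among nonempty proper subsets, choose $g$ to maximize

$$\ln v(g)-\gamma\,\big|\ln(|g|/m_0)\big|,$$

and let $m=|g|$. Comparison with a set of size $m_0$ gives $\gamma|\ln(m/m_0)|\le\ln27$. Hence

$$m_0\,n^{-1/4}\le m\le n^{3/4}\le n/2,$$

so Step 4 applies. Comparison with $P_k$ gives

$$\frac{v(g)}{v(P_k)}\ge\exp\Big(-\gamma\Big|\ln\frac{2k-1}m\Big|\Big)\ge1-\gamma\Big(\ln2+\ln\frac mk\Big),$$

where we used $k/m\le(2k-1)/m\le2$. Since $m!\ge(m/e)^m$, the average of $\ln(m/k)$ over $k$ is at most 1. Substituting into (3),

$$\rho\ge3-\frac1m-\frac1m\sum_{k=1}^m\frac1k-4\gamma=3-O(1/\log n).\qquad∎$$

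### E. Proof of Theorem 4

We divide each weight $W_c$ among the seeds inside $c$. For a pixel $z$, put

$$W_c(z)=\mathbb E\sum_{g:\,c_g=c}\frac{(\Pi\mathbf 1_{g\cap c})(z)}{x_gU_g},\qquad Q(z,\cdot)=\sum_cW_c(z)\,\mathbf 1_c.$$

Then $\sum_zW_c(z)=W_c$. Since $c$ is a chunk, $W_c(z)=0$ for $z\notin c$.

Fix $z$ and let $s'$ be its superpixel. The entries of $L$ containing $z$ are nested, and each contains $s'$. For every $\lambda$, the set $s'\cup\{\hat A(z,\cdot)>\lambda\}$ belongs to the pool. Adding $s'$ to a set cannot increase its symmetric difference with any of these entries. Lemma 2 therefore gives

$$\sum_cW_c(z)\,e_c\le\|\hat A(z,\cdot)-Q(z,\cdot)\|.$$

Summing over $z$ and applying Lemma 1, we obtain

$$D(\hat L)\le D(L)+\|\hat A-A\|+\|A-Q\|.$$

It remains to show that $\|A-Q\|\le3D(L)$. The function $A-Q$ is obtained by applying $\Pi$ in both arguments to

$$\mathbb E\sum_{g\in G}\left[\frac{\mathbf 1_{g\times g}}{|g|^2}-\frac{\mathbf 1_{(g\cap c_g)\times c_g}}{x_gU_g}\right],$$

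where the second term is omitted for unmatched instances. Let $N_g$ be the norm of the bracket. It suffices to prove $N_g\le3d_g$.

If $g$ is unmatched, then $N_g=1=d_g$. Otherwise write $a=|g|$, $t=|c_g|$, $x=x_g$, $U=U_g$ and $r=x/a$. By (1),

$$N_g=1+\frac tU-2\min\Big(r^2,\frac xU\Big).$$

If the minimum is $x/U$, then $N_g\le2d_g$. If it is $r^2$, we use $t=U-a+x$ and $a\le U$ to get

$$N_g+\frac{3x}U=2-2r^2+(4r-1)\frac aU\le\max\big\{2-2r^2,\ 3-2(1-r)^2\big\}\le3.$$

Thus $N_g\le3d_g$ in every case. ∎

### F. Proof of Corollary 1

For a single instance, let $\pi(s)=|s|\,p(s)$ and $\hat p(s)=\hat\pi(s)/|s|$. The excess cross-entropy is $\delta=\mathrm{KL}(\pi\,\|\,\hat\pi)$. Pinsker's inequality gives

$$\|\hat p-p\|=\sum_s|\hat\pi(s)-\pi(s)|\le\sqrt{2\delta}.$$

For seeded growing, let $w(s')=\mathbb E\sum_gy_g(s')$, so that $\sum_{s'}w(s')=\mathbb E|G|$. Write

$$|s'|\,|s|\,A(s',s)=w(s')\,\pi(s\mid s'),$$

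where each $\pi(\cdot\mid s')$ is a probability vector. Define $\hat A$ from $\hat\pi$ by the same formula. The order used for each seed is then a decreasing order of $\hat A(s',\cdot)$.

Let $\delta_{s'}=\mathrm{KL}\big(\pi(\cdot\mid s')\,\|\,\hat\pi(\cdot\mid s')\big)$, so that $\delta=\sum_{s'}w(s')\,\delta_{s'}$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\|\hat A-A\|\le\sum_{s'}w(s')\sqrt{2\delta_{s'}}\le\sqrt{2\delta\,\mathbb E|G|}.\qquad∎$$
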